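# A Short Proof of the Witnessed k-Distance Bound under Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guibas, Mérigot and Morozov bounded the error between the witnessed $k$-distance of a noisy sample and the distance to the support of an underlying low-dimensional measure. We give an elementary proof that avoids both the stability of the distance to a measure and the Wasserstein convergence of empirical measures. The theorem as printed allows heavy-tailed noise, and we show that it is then false. We prove it, with smaller error constants and a corrected constant in the probability, under a sub-Gaussian tail condition. This condition follows from the bounded support that the original proof uses implicitly, and it is necessary up to constants.

## 1 Introduction

**Motivation and prior work.** A standard way to learn the shape of a compact set $K\subseteq\mathbb R^d$ from a point cloud $P$ is to approximate its distance function $d_K$. The $k$-distance of Chazal, Cohen-Steiner and Mérigot [3] does so while tolerating outliers, but its description as a power distance can be very large. Guibas, Mérigot and Morozov [1, 2] kept only one site per data point and obtained the *witnessed $k$-distance* $d^{\mathrm w}_{P,k}$. They analyzed it in the following setting.

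- **(H1)** The probability measure $\mu$ has compact support $K$. There are $\ell\ge1$ and $\alpha>0$ such that $\mu(B(y,r))\ge\alpha r^\ell$ for all $y\in K$ and $r\le\operatorname{diam}K$.
- **(H2)** The cloud $P$ consists of $n$ independent samples from a probability measure $\nu$ with $W_2(\mu,\nu)\le\sigma$, where $\sigma>0$.

Let $1\le k\le n$ and $m_0=k/n$. The main theorem of [1] asserts that

$$\|d^{\mathrm w}_{P,k}-d_K\|_\infty\le 54\,m_0^{-1/2}\sigma+24\,(m_0/\alpha)^{1/\ell}\tag{1}$$

with probability at least $1-2\exp(-\beta n\sigma^{2+\ell})$, for a constant $\beta$ depending only on $\mu$.

The original proof has two halves. The first bounds the error in terms of $W_2(\mu,\nu_P)$, where $\nu_P$ is the empirical measure. It uses the stability theorem of [3] and the comparison between $d_K$ and the distance to $\mu$. The second bounds $W_2(\mu,\nu_P)$ by quantizing the measure and building a transport plan from the sample to the quantization.

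Later work bears on both halves. Buchet, Chazal, Oudot and Sheehy [4] showed that the witnessed and exact $k$-distances are within a factor $\sqrt6$ of each other. This concerns only the deterministic half. Sharper bounds on empirical Wasserstein distances are known [5, 6, 7], but they require multiscale arguments. Chazal, Massart and Michel [8] study the exact $k$-distance without Wasserstein convergence, using the theory of empirical processes instead.

**Contributions.** We show that $W_2(\mu,\nu_P)$ need not be estimated at all. The lower bound on $d^{\mathrm w}_{P,k}$ depends on the single sum $\sum_{p\in P}d_K(p)^2$. The upper bound needs only that each ball in a fixed finite family receive $k$ points. Markov's inequality handles both.

The statement in [1] needs two corrections, which we justify in Section 4. First, it is false under (H1) and (H2) alone. Its proof applies to $\nu$ a convergence result that requires a support of diameter at most $D$ [2, proof of Corollary 1]. Second, the explicit value printed for $\beta$ is incompatible with rescaling.

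Throughout, $D$ is a positive number with $D\ge\operatorname{diam}K$. We replace the implicit assumption $\operatorname{diam}(\operatorname{supp}\nu)\le D$ by a weaker one, which also admits Gaussian noise with $\sigma\le D$.

- **(H3)** $\displaystyle\int \exp\big(d_K^2/4D^2\big)\,d\nu\le\exp(\sigma^2/D^2)$.

**Approximation Theorem.** *Assume (H1) and (H2), and set*

$$t=\max\big\{m_0^{-1/2}\sigma,\ (m_0/\alpha)^{1/\ell}\big\},\qquad \kappa=\ell+\max\Big\{0,\ \ln\frac1{\alpha D^\ell}\Big\}.$$

*Each of the following bounds holds with probability at least $1-2\exp\big(-n\sigma^2/(\kappa D^2)\big)$.*

*(i) If (H3) holds, then $\|d^{\mathrm w}_{P,k}-d_K\|_\infty\le23t$.*

*(ii) If $4t\le\operatorname{diam}K$, then, with no assumption on tails,*
$$\min(d_K,2D)-3t\le d^{\mathrm w}_{P,k}\le d_K+23t\quad\text{on }\mathbb R^d.$$

Part (i) gives (1), and for small noise it improves the factor $\sigma^{2+\ell}$ in the probability to $\sigma^2$. Corollary 1 restates it in the original form. The tail assumption is forced: for $\sigma\le\operatorname{diam}K$, whenever the original assertion is true of a measure $\nu$, part (i) recovers it up to the value of $\beta$ (Section 4). Part (ii) shows what survives for arbitrary $\nu$. If the right side of (1) is at most $6\operatorname{diam}K$, the bound still holds on the $2D$-neighborhood of $K$.

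Several ingredients are borrowed. Lemma 1(a), and the use of Markov's inequality to pass from $\mu$-mass to $\nu$-mass, adapt steps of [2, Section 4]. A packing followed by a union bound is standard in support estimation [9, 10]. The two one-sided estimates, with a cutoff as in (ii), correspond to the sampling condition of Buchet et al. [11]. Our contribution is to apply these ideas directly to the sampling law, which removes the rest of the machinery, and to identify the tail condition.

## 2 Background

Balls are closed, and the points of $P$ are counted with multiplicity.

**Wasserstein distance.** The inequality $W_2(\mu,\nu)\le\sigma$ means that there are random points $X\sim\mu$ and $X'\sim\nu$ with $\mathbb E\|X-X'\|^2\le\sigma^2$. We use two consequences. Since $X\in K$,

$$\int d_K^2\,d\nu\le\sigma^2.\tag{2}$$

By Markov's inequality, $\|X-X'\|$ exceeds $m_0^{-1/2}\sigma$ with probability at most $m_0$. Hence, for every ball,

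$$\nu\big(B(y,\rho+m_0^{-1/2}\sigma)\big)\ge\mu\big(B(y,\rho)\big)-m_0.\tag{3}$$

**Power distance.** For a set $C$ of $k$ points of $P$ with barycenter $\bar c$, put

$$\delta_C(x)=\Big(\frac1k\sum_{p\in C}\|x-p\|^2\Big)^{1/2}=\big(\|x-\bar c\|^2-w_{\bar c}\big)^{1/2},\qquad w_{\bar c}=-\frac1k\sum_{p\in C}\|p-\bar c\|^2.$$

The exact $k$-distance is the minimum of $\delta_C$ over all such sets.

## 3 Witnessed k-Distance

**Definition 1.** The set *witnessed* by $p\in P$ consists of $p$ and its $k-1$ nearest neighbors in $P$, with ties broken arbitrarily. The *witnessed $k$-distance* $d^{\mathrm w}_{P,k}$ is the minimum of $\delta_C$ over the witnessed sets $C$.

**General error bounds.** The only geometry we need is the triangle inequality. For a function $f\ge0$, write

$$S(f)=\Big(\frac1k\sum_{p\in P}f(p)^2\Big)^{1/2}.$$

**Lemma 1.** *For every point cloud $P$ and every $x\in\mathbb R^d$:*

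*(a) if $B(y,\rho)$ contains at least $k$ points of $P$, then $d^{\mathrm w}_{P,k}(x)\le\|x-y\|+3\rho$;*

*(b) $d^{\mathrm w}_{P,k}(x)\ge f(x)-S(f)$ for every 1-Lipschitz function $f\ge0$;*

*(c) $d^{\mathrm w}_{P,k}(x)\le d_K(x)+\operatorname{diam}K+S(d_K)$.*

*Proof.* For (a), take $p\in P\cap B(y,\rho)$. At least $k$ points of $P$ lie within $2\rho$ of $p$, so the set witnessed by $p$ lies in $B(y,3\rho)$. For (b) and (c), take root mean squares, over the points $p$ of any witnessed set, in the inequalities

$$f(x)\le\|x-p\|+f(p),\qquad \|x-p\|\le d_K(x)+\operatorname{diam}K+d_K(p).\qquad\square$$

**Assumptions.** The truncated distance $\min(d_K,2D)$ always satisfies the inequality in (H3). Indeed, $e^v\le1+2v$ on $[0,1]$, so (2) gives

$$\int\exp\big(\min(d_K,2D)^2/4D^2\big)\,d\nu\le1+\frac{\sigma^2}{2D^2}\le\exp(\sigma^2/D^2).\tag{4}$$

The next lemma checks (H3) for the usual noise models. The proof of the theorem does not use it.

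**Lemma 2.** *Assumption (H3) holds in each of the following cases:*

*(a) the support of $\nu$ has diameter at most $D$;*

*(b) $\sigma\le D$ and $\nu$ is the law of $X+Z$, where $X\sim\mu$ and, given $X$, the vector $Z$ is a centered Gaussian whose covariance has trace at most $\sigma^2$.*

*Proof.* (a) By (2), some point of the support has $d_K\le\sigma$, so $d_K\le D+\sigma$ on the whole support. If $\sigma\le D$, use (4). Otherwise $d_K\le2\sigma$ there, and (H3) is immediate.

(b) We have $d_K(X+Z)\le\|Z\|$. Let $\lambda_i$ be the eigenvalues of the covariance. Since $(1-v)^{-1/2}\le e^v$ on $[0,\frac12]$,

$$\mathbb E\big[e^{\|Z\|^2/4D^2}\mid X\big]=\prod_i\big(1-\lambda_i/2D^2\big)^{-1/2}\le e^{\sigma^2/2D^2}.\qquad\square$$

**Bound.** We now prove both parts of the theorem together.

*Proof of the Approximation Theorem.* Put $z=n\sigma^2/D^2$. We may assume $z\ge\kappa/2$, since otherwise $2e^{-z/\kappa}>1$. As $\kappa\ge1$, it suffices to prove the bounds outside two events of probability at most $e^{-z}$ each. The definition of $t$ gives

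$$kt^2\ge n\sigma^2\qquad\text{and}\qquad\alpha t^\ell\ge m_0.$$

*Lower bound.* Take $f=d_K$ in case (i) and $f=\min(d_K,2D)$ in case (ii). By independence and (H3) or (4), the variable $\exp\big(\sum_{p\in P}f(p)^2/4D^2\big)$ has mean at most $e^z$. Markov's inequality gives

$$\mathbb P\big(S(f)>3t\big)\le\mathbb P\Big(\sum_{p\in P}f(p)^2>9n\sigma^2\Big)\le e^{z-9z/4}\le e^{-z}.$$

Outside this event, $d^{\mathrm w}_{P,k}\ge f-3t$ by Lemma 1(b). If $4t>\operatorname{diam}K$, we are in case (i), and Lemma 1(c) finishes the proof with $d^{\mathrm w}_{P,k}\le d_K+7t$.

*Upper bound.* Suppose now that $4t\le\operatorname{diam}K$. Choose a maximal set $Y\subseteq K$ such that the balls $B(y,4t)$, $y\in Y$, are disjoint. Every point of $K$ is within $8t$ of $Y$. Each of these balls has $\mu$-mass at least $\alpha(4t)^\ell\ge4m_0$.

Fix $y\in Y$. By (3), the ball $B(y,5t)$ has $\nu$-mass $q\ge3m_0$. The number $N$ of sample points in it therefore satisfies

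$$\mathbb P(N<k)\le e^k\,\mathbb E e^{-N}=e^k\big(1-(1-e^{-1})q\big)^n\le e^{k-nq/2}\le e^{-k/2}.$$

With $u=D/(4t)\ge1$, we have

$$|Y|\le\frac1{\alpha(4t)^\ell}=\frac{u^\ell}{\alpha D^\ell}\le e^{\kappa u^2}\qquad\text{and}\qquad\frac k2\ge\frac{n\sigma^2}{2t^2}=8zu^2.$$

So, outside an event of probability at most $|Y|e^{-k/2}\le e^{(\kappa-8z)u^2}\le e^{-z}$, every ball $B(y,5t)$ with $y\in Y$ contains at least $k$ sample points. Lemma 1(a) then gives

$$d^{\mathrm w}_{P,k}\le d_Y+15t\le d_K+23t.\qquad\square$$

**Corollary 1 (Original form).** *Assume (H1) and (H2). Suppose that the support of $\nu$ has diameter at most $D$, or that (H3) holds and $\sigma\le D$. Then (1) holds with probability at least $1-2\exp(-\beta n\sigma^{2+\ell})$, where $\beta=1/(\kappa D^{2+\ell})$. If $D$ is a fixed multiple of $\operatorname{diam}K$, then $\beta$ depends only on $\mu$.*

*Proof.* If $\sigma\le D$, apply part (i), using Lemma 2(a) where needed, and note that $\sigma^2\ge\sigma^{2+\ell}/D^\ell$. If $\sigma>D$, then $d_K\le2\sigma$ on the support of $\nu$, as in Lemma 2(a). Lemma 1(b) and (c) then bound the error by $D+2m_0^{-1/2}\sigma\le3m_0^{-1/2}\sigma$ almost surely. $\square$

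*Remark.* The deterministic bound [1, Theorem 1] also follows, with constants $3$ and $6$ in place of $6$ and $24$. For any cloud $P$, set $s=m_0^{-1/2}W_2(\mu,\nu_P)$ and $r=(m_0/\alpha)^{1/\ell}$, and apply (2) and (3) to $\nu_P$. By (2), $S(d_K)\le s$. If $2r\le\operatorname{diam}K$, then by (3) every ball $B(y,2r+s)$ with $y\in K$ contains at least $k$ points of $P$. Using Lemma 1(a) and (b) in this case, and (b) and (c) otherwise, we get $\|d^{\mathrm w}_{P,k}-d_K\|_\infty\le3s+6r$.

## 4 Necessity of the Corrections

Nothing in this section is needed for the proof above.

**Heavy tails.** Under moment assumptions alone, the deviation bounds for empirical Wasserstein distances are polynomial in $n$ [5, 6]. The following example shows that (1) itself can fail with polynomially large probability.

**Proposition 1.** *Let $\mu$ be uniform on $[0,1]$, with $\ell=\alpha=1$, and let $0<\sigma\le1$. There is a measure $\nu$ with $W_2(\mu,\nu)\le\sigma$ such that, for all $1\le k\le n$, inequality (1) fails with probability at least $\sigma^2/(3(79n)^3)$.*

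*Proof.* Let $\pi$ be the law on $[1,\infty)$ with $\pi((R,\infty))=R^{-3}$. Its second moment is $3$. Put $\nu=(1-\sigma^2/3)\mu+(\sigma^2/3)\pi$. Moving a fraction $\sigma^2/3$ of $\mu$ to $\pi$ has squared cost at most $\sigma^2$.

Let $\varepsilon$ be the right side of (1), so that $k(1+\varepsilon)\le79n$. With the stated probability, the first sample exceeds $79n$. All samples are nonnegative, so the set $C$ that it witnesses then has barycenter $\bar c>1+\varepsilon$. As $x\to+\infty$,

$$d_K(x)-d^{\mathrm w}_{P,k}(x)\ge x-1-\delta_C(x)\longrightarrow\bar c-1>\varepsilon.\qquad\square$$

Thus (H1) and (H2) give no failure bound that is exponentially small in $n$, even for fixed $m_0$. This also applies to the variant in [2, Theorem 4].

**The printed constant.** The value given in [1] satisfies $\beta\ge32/D^2$. Take $\nu=\mu$ uniform on $[0,D]$, with $\ell=1$, $\alpha=1/D$, $k=1$, $n=100$ and $\sigma=D/1000$. The right side of (1) is $0.78D$. With probability $5^{-100}$, all samples lie in $[0,D/5]$, and (1) fails at $x=D$. This probability does not depend on $D$, whereas $2\exp(-32n\sigma^3/D^2)\to0$ as $D\to\infty$. So the printed value must change even for bounded noise.

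**The tail condition.** An exponential failure bound forces (H3).

**Proposition 2.** *Assume (H1) and (H2), and let $L\ge\max(\sigma,\alpha^{-1/\ell})$. Suppose that, for $k=1$ and every $n$, inequality (1) fails with probability at most $2\exp(-n\sigma^2/L^2)$. Then (H3) holds with $D=120L$.*

*Proof.* By (H1), $\operatorname{diam}K\le\alpha^{-1/\ell}\le D$. For an integer $j\ge1$, let $q_j=\nu\{d_K>2D\sqrt j\}$, and take

$$n=\lceil15jL^2/\sigma^2\rceil\le16jL^2/\sigma^2.$$

The right side of (1) is then at most $216L\sqrt j+24L\le2D\sqrt j$. Since $d^{\mathrm w}_{P,1}$ vanishes on $P$, a single sample with $d_K>2D\sqrt j$ violates (1). Hence $1-e^{-nq_j}\le1-(1-q_j)^n\le2e^{-15j}$, which gives

$$q_j\le4e^{-15j}/n\le3840\,e^{-15j}\sigma^2/D^2.$$

Together with the first inequality in (4), this yields

$$\int e^{d_K^2/4D^2}d\nu\le1+\frac{\sigma^2}{2D^2}+\sum_{j\ge1}e^{j+1}q_j\le1+\frac{\sigma^2}{D^2},$$

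because $3840\,e\sum_{j\ge1}e^{-14j}<\frac12$. $\square$

Finally, let $\sigma\le\operatorname{diam}K$, and suppose that the assertion of [1] is true of a given $\nu$, for all $n$ and $k$, with some constant $\beta>0$. Put $b=\min(\beta,\alpha^{1+2/\ell})$ and $L^2=1/(b\sigma^\ell)$. Since $\alpha\sigma^\ell\le1$, we have $L\ge\alpha^{-1/\ell}\ge\sigma$. Proposition 2 gives (H3) with $D=120L$, and for this $D$ we have $\kappa=\ell$. Part (i) of the theorem then returns the assertion with the constant $b/(120^2\ell)$, which depends only on $\beta$ and $\mu$. In this range of $\sigma$, the theorem therefore covers every noise law for which the original assertion is true.
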